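\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mypar}[1]{\vspace{0.1in}\noindent{\bf #1.}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact detectability threshold and critical window for aggregates of hidden random duration processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\mypar{Abstract}
We consider a meter that reads, in Gaussian noise, a weighted sum of $n$ independent on/off signals with random durations. The weights are drawn once and never change. The threshold for recovering the individual signals lies where their total entropy rate equals the Gaussian capacity of the meter. We show that the transition takes only a bounded number of signals, and we compute it exactly. Suppose that capacity exceeds entropy by $x$ nats per sample, and let $z=2xE/V$, where $E$ and $V$ are the excess entropy and the varentropy rate of one signal. As $n\to\infty$, the minimal probability of error tends to $((z-1)e^z+1)/(e^z-1)^2$ and the equivocation rate tends to $x/(e^z-1)$. The error exponent for testing the aggregate against Gaussian noise with the same spectrum tends to $x/(1-e^{-z})$. The proof shows that the posterior log-probability of the true state behaves as a Brownian motion reflected at both ends of an interval. Its main tool is a decorrelation estimate for subset sums that holds against all competing states at once.

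\mypar{Keywords} Random duration model, factorial hidden Markov model, load disaggregation, threshold effect, error exponent, subset sums, reflected Brownian motion.

\section{Introduction}

We study when many hidden on/off signals can be recovered from one noisy measurement of their sum. Each signal has its own constant magnitude when it is on, and it stays in each state for a random time.

The question comes from non-intrusive load monitoring (NILM), where the signals are appliances and the sum is the reading of a smart meter. Hart~\cite{Hart} described NILM as a communication problem in which the appliances are the transmitters. Sums of Markov or semi-Markov processes have since become standard models~\cite{Kolter,Johnson}. The communication analogy suggests comparing the entropy of the appliances with the capacity of the meter. However, appliances do not encode their messages, so no coding theorem says that capacity can be reached.

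Bajovi\'c, He, Stankovi\'c, Vukobratovi\'c and Stankovi\'c~\cite{Source} asked for theoretical bounds on the detectability of appliances with random durations. They treat one appliance and model the rest of the household as Gaussian noise. Following Agaskar and Lu~\cite{Agaskar}, they derive a lower bound on the error exponent, which vanishes when the entropy of the durations exceeds the signal-to-noise ratio (SNR). For one appliance this threshold belongs to the bound only: the appliance is on for a positive fraction of the time, so the sample mean gives a positive exponent at every SNR. We show that a true threshold between entropy and SNR appears when the other appliances are also modelled as random duration processes. The same threshold decides whether their sum can be told apart from Gaussian noise.

Earlier limits for NILM bound the probability of distinguishing given scenarios~\cite{Dong}, give Cram\'er--Rao bounds for switching times~\cite{Farokhi}, or measure the information in a single power value~\cite{Pochacker}. The closest threshold results concern one random subset sum. Borgs, Chayes and Pittel~\cite{BCP} found the critical window for integer partitioning. Merhav~\cite{Merhav} located the threshold for decoding a subset sum at the entropy of the source, and also treated several sums with independent weights. All-or-nothing theorems such as~\cite{NWZ} likewise use fresh randomness in every measurement. In our problem the same $n$ weights serve forever, and decoding errors extend over times of order $n$. A fixed multiple of $n$ samples already imposes more linear constraints than there are weights, so the usual averaging over the code is not available.

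\mypar{Contributions} Theorem~\ref{thm-main} gives the exact limits of the probability of error, the equivocation rate and the error exponent throughout the transition. The information that the appliances produce in one sample fluctuates by order $\sqrt n$, but the transition is only $O(1)$ nats wide. The reason is that the memory of the appliances acts as a capacity-achieving trellis code~\cite{Viterbi}, with the excess entropy in the role of the constraint length. The theorem also evaluates the entropy rate of the measurements, a Lyapunov exponent for matrices of dimension exponential in $n$, up to an additive $o(1)$. To our knowledge these results are new even for two-state Markov chains.

The limit formulas are those of Brownian motion with two reflecting barriers~\cite{Harrison}, and a similar picture describes the random field Ising chain~\cite{FLM}. We identify the limit with stationary test functions, as is done in queueing theory~\cite{BDM}. The main work is to prove that fixed weights produce the two barriers.

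\mypar{Paper outline} Section~\ref{sec-setup} describes the model and Section~\ref{sec-prelim} collects counting estimates. Section~\ref{sec-rec} derives a recursion for the posterior and states its boundary properties. Section~\ref{sec-main} contains the main theorem, which is proved in Section~\ref{sec-proof}. Section~\ref{sec-num} evaluates an example and Section~\ref{sec-concl} concludes. The lemmas are proved in the Appendix.

\mypar{Notation} Logarithms are natural, $H$ is entropy, and $\phi_\varsigma$ is the density of $\mathcal N(0,\varsigma^2)$. We write $X_i^j=(X_i,\dots,X_j)$, and $s_A$ for the restriction of a vector $s$ to an index set $A$. An expression such as $\PP(U|Y)$ is the conditional probability of the realized value of $U$. Total variation is abbreviated TV. Positive constants $c,C$ do not depend on $n$ and may change between lines.

\section{Problem setup}\label{sec-setup}

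\mypar{Random duration model} One appliance is a stationary process $X=(X_t)_{t\in\mathbb Z}$ that alternates between off phases ($X_t=0$) and on phases ($X_t=1$). As in~\cite{Source}, the durations are independent, with probability mass functions $p_{\rm off}$ and $p_{\rm on}$ whose support is $\{1,\dots,\Delta\}$, $\Delta\ge2$.

We use only four properties of $X$, and our results hold for every binary process that has them. Call a word \emph{admissible} if it has positive probability. For an admissible word $u$ of length $k$, let $\beta(u)=\PP(X_1=1|X_{1-k}^0=u)$.
\begin{enumerate}
\item[(A1)] $X$ is a stationary, time-reversible Markov chain of order $k$. Its admissible $k$-words form an irreducible aperiodic chain.
\item[(A2)] Some two admissible words of length $2k+1$ differ only in the middle letter.
\item[(A3)] Some admissible $k$-word has two possible successors $u^0,u^1$ with $\beta(u^0)-\beta(u^1)\notin\mathbb Z$.
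\item[(A4)] The varentropy rate $V$ in~\eqref{eq-param} is positive.
\end{enumerate}
The random duration model satisfies (A1) with $k=\Delta$. For (A2), extend $10010$ and $10110$ by alternating letters. For (A3), take the word that ends in exactly $\Delta-1$ ones; its successors have $\beta=0$ and $\beta=p_{\rm off}(1)$. Condition (A4) excludes only the law of maximal entropy, $p_{\rm off}(d)=p_{\rm on}(d)=e^{-hd}$. All four conditions also hold, with $k=1$, for every two-state Markov chain that has positive transition probabilities and is not i.i.d.

The entropy rate, the excess entropy and the varentropy rate are
\begin{equation}\label{eq-param}
h=H(X_1|X_{1-k}^0),\qquad E=H(X_1^k)-kh,\qquad V=\lim_{T\to\infty}\frac1T\operatorname{Var}\big[\log\PP(X_1^T)\big].
\end{equation}
Equivalently, $E$ is the mutual information between the past and the future of $X$. By (A3), $h>0$ and $E>0$. Let $v$ be the error variance of the best linear predictor of $X_1$ from $X_{\le0}$.

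\mypar{Aggregate signal} Let $S_t\in\{0,1\}^n$ consist of $n$ independent copies of $X$. The meter reads
\begin{equation}
Y_t=\ip{a}{S_t}+\sigma Z_t,\qquad t\in\mathbb Z,
\end{equation}
where the $Z_t$ are i.i.d.\ standard Gaussian. The power levels $a_1,\dots,a_n$ are i.i.d.\ with a Lipschitz density $\rho$ on $\mathbb R$ of bounded support. The variables $a,S,Z$ are independent. The observer knows $a$, and all posterior probabilities are conditional on it. Put
\begin{equation}\label{eq-x}
\omega_n^2=n\,v\,\EE[a_1^2],\qquad x_n=\log\frac{\omega_n}{\sigma}-nh .
\end{equation}
At high SNR, $\log(\omega_n/\sigma)$ is asymptotically the information rate of the meter for a Gaussian input with the spectrum of the aggregate. We call it the Gaussian capacity.

\mypar{Performance measures} The following three quantities are functions of $a$.
\begin{itemize}
\item Fix any $L\ge k$. Then $P_{{\rm e},n}$ is the minimal probability of error in estimating $S_{1-L}^0$, that is, all appliances over $L$ samples, from $(Y_t)_{t\in\mathbb Z}$.
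\item The equivocation rate is $e_n=\lim_T T^{-1}H(S_1^T|Y_1^T)$.
\item The exponent $\zeta_n$ is the Kullback--Leibler rate of $Y$ with respect to the Gaussian process with the same mean and covariance. By the ergodic theorem for densities~\cite{Barron} and Stein's argument, it is the Neyman--Pearson error exponent when $\mathcal H_0$ is the aggregate and $\mathcal H_1$ is that Gaussian process.
\end{itemize}

\section{Preliminaries}\label{sec-prelim}

From now on $n\to\infty$ and $x_n\to x\in\mathbb R$, so that $\sigma=e^{-nh+O(\log n)}$. Unless stated otherwise, $\PP$ and $\EE$ also average over $a$. A quantity is \emph{negligible} if it is $O(e^{-n^c})$ for some $c>0$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $A\lesssim B$ for $A\le e^{Cn^{0.7}}B$, where $C$ may depend on the length of a fixed time window.

\mypar{Linear prediction} Let $\Sigma_\ell=\EE\operatorname{Cov}(X_1^\ell|X_{\le0})$.
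\begin{lemma}\label{lem-spec}
The spectral density $f_X$ of $X$ is positive and analytic, and $\ell^{-1}\log\det\Sigma_\ell\to\log v$.
\end{lemma}
Hence the whitening filter $(c_j)_{j\ge0}$ of $X$, normalized by $c_0=1$, decays exponentially. Define
\[
\eta_t=\omega_n^{-1}\sum_{j\ge0}c_j\big(Y_{t-j}-\EE[Y_0|a]\big).
\]
Given $a$, this variable is sub-Gaussian with a uniform constant, and $\EE[\eta_t^2|a]\to1$ in probability. Let $q_t$ be the Gaussian density with variance $\omega_n^2$ and mean $Y_t-\omega_n\eta_t$. It depends only on $a$ and $Y_{<t}$.

\mypar{Typical transitions} The \emph{state} at time $t$ is $U_t=S_{t-k+1}^t$, a vector of $n$ admissible words. Let $m=\lceil n^{0.8}\rceil$. Partition the appliances into fixed \emph{blocks} of sizes between $m$ and $2m$.

A transition $(u,s)$, that is, a value of $(U_0,S_1)$, is \emph{typical} if it contains only admissible $(k+1)$-words and, in each block, the count of each word is within $\sqrt n$ of its mean. By Hoeffding's inequality, $(U_0,S_1)$ is typical w.o.p. Define
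\[
P_u(s)=\PP(S_1=s|U_0=u)\,1\{(u,s)\text{ is typical}\}.
\]
This measure is a product of factors $P_{u,A}$ over the blocks $A$. For a union of blocks $B$, write $P_{u,B}$ for the corresponding product. On their supports,
\begin{equation}\label{eq-typ}
P_{u,A}=e^{-|A|h+O(\sqrt n)},\qquad P_{u,B}=e^{-|B|h+O(n^{0.7})},\qquad \sigma\lesssim P_u\lesssim\sigma .
\end{equation}

\mypar{Separated states} States $u,u'$ are \emph{separated in the block $A$} if $\beta(u_i)-\beta(u_i')\notin\mathbb Z$ for at least $\epsilon_0|A|$ indices $i\in A$. They are \emph{separated} if this holds in some block. The next lemma fixes $\epsilon_0$.

\begin{lemma}\label{lem-sep}
For a small enough $\epsilon_0>0$, the measure $P_{u,A}\otimes P_{u',A}$ on pairs $(s_A,s_A')$ has the following properties.
\begin{enumerate}
\item For all $u,u'$, the pairs that lead to states not separated in $A$ have mass at most $e^{-c|A|}$.
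\item If $u,u'$ are separated in $A$, then for each $d$ the pairs with $s_A-s_A'=d$ have mass at most $e^{-(h+c)|A|}$.
\end{enumerate}
\end{lemma}

\mypar{Counting rivals} Two vectors $s,s'$ \emph{match} if $|\ip{a}{s-s'}|\le2n\sigma$. A \emph{rival} on a time window is a path whose transitions are typical and which matches the true path at every time in the window. A \emph{replica} is a sample from the conditional law of $S$, given information that includes the measurements in the window. It has the same joint law with that information as $S$ does. Thus a replica is a rival w.o.p.

We use two elementary facts. First, for linearly independent integer vectors $d_1,\dots,d_r$,
\begin{equation}\label{eq-ball}
(\ip{a}{d_j})_{j\le r}\ \text{has a density bounded by }\|\rho\|_\infty^r .
\end{equation}
To see this, condition on the levels outside a nonzero $r\times r$ minor, which has modulus at least one. Second, a subspace of dimension $r$ contains at most $3^r$ vectors of $\{0,\pm1\}^n$.

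Consider two typical paths $s_1^\ell$ and ${s'}_1^\ell$ with states $u_t$ and $u_t'$. Step $t$ is \emph{dependent} if $d_t=s_t-s_t'$ lies in the span of $d_1,\dots,d_{t-1}$, and \emph{free} otherwise. The \emph{weight} of the step is $P_{u_{t-1}}(s_t)P_{u'_{t-1}}(s_t')$, divided by $\sigma$ if the step is dependent.

\begin{lemma}\label{lem-count}
Fix $\ell$, initial states $u_0,u_0'$, and a set $\mathcal E$ of such pairs of paths. Given $U_0=u_0$, the expected number of paths $s'$ that match $S$ at times $1,\dots,\ell$ and have $(S,s')\in\mathcal E$ is $\lesssim\sum_{\mathcal E}\prod_t(\text{weight of step }t)$. Given the earlier steps, the total weight
\begin{enumerate}
\item of all choices of step $t$ is $\lesssim1$;
\item of the free steps that end in non-separated states is at most $e^{-cn}$;
\item of the dependent steps is at most $e^{-cm}$, if $u_{t-1},u'_{t-1}$ are separated.
\end{enumerate}
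Here $c$ does not depend on $\ell$. The same statements hold backwards in time.
\end{lemma}

\section{Recursion for the posterior and its two boundaries}\label{sec-rec}

Let $\pi_t(u)=\PP(U_t=u|Y_{\le t})$, and let $p_t$ be the conditional density of $Y_t$ given $Y_{<t}$. Define
\begin{gather*}
W_t=-\log\pi_t(U_t),\qquad M_t=-\log\PP(S_{t-k}|U_t,Y_{\le t}),\qquad D_t=\log\frac{p_t(Y_t)}{q_t(Y_t)},\\
\iota_t=-\log\PP(S_t|U_{t-1}),\qquad \theta_t=(Z_t^2-\eta_t^2)/2 .
\end{gather*}

\begin{lemma}\label{lem-rec}
We have $e_n=\EE[M_1|a]$ and
\begin{equation}\label{eq-rec}
W_t-W_{t-1}=(\iota_t-nh)-x_n+\theta_t+D_t-M_t .
\end{equation}
\end{lemma}

The next three lemmas show that $W_t$ is confined to approximately $[0,nE]$, that $D_t$ acts only at the lower end, and that $M_t$ acts only at the upper end.

\begin{lemma}[Sizes]\label{lem-size}
W.o.p., both $W_0$ and $-\log\PP(U_0|Y_{1-k}^0)$ are at most $nE+O(n^{0.7})$, and $M_1+|D_1|+|W_1-W_0|=O(n^{0.7})$. Every moment of these variables is bounded by a power of $n$, uniformly in $a$.
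\end{lemma}

Let $\mathcal L=\{W_0>m\}$. We say that a \emph{spike} occurs at time $t$ if $p_t(Y_t)>\exp(n^{0.02})$.

\begin{lemma}[Lower boundary]\label{lem-low}\leavevmode
\begin{enumerate}
\item For all $y\ge0$, $\PP(\mathcal L,\,|D_1|>y\,|\,a)\le Ce^{-cy}+\varepsilon_n(a)$, where $\EE\varepsilon_n(a)$ is negligible.
\item If $\PP(\mathcal L^c)\to0$, then $D_1\to0$ in probability.
\item W.o.p., a spike at time $1$ implies $\PP(U_0|Y_{\le1})\ge1-n^{-4}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Upper boundary]\label{lem-up}
For each $\delta>0$, $\EE[M_1;\,W_1\le(E-\delta)n]$ is negligible.
\end{lemma}

\mypar{Proof intuition} The observer keeps a list of about $e^{W_t}$ candidate states. Each sample multiplies the length of the list by $e^{\iota_t}$ and then divides it by $\omega_n/\sigma$. While the list is long, the predictions of its members add up to a smooth Gaussian density, so $D_t\approx0$. Only about $e^{nE}$ states agree with the last $k$ measurements. While the list is shorter than this, distinct candidates do not merge, so $M_t\approx0$ and later samples can still resolve the past. The difficulty is that the list depends on $a$ in a way that we cannot describe. Both lemmas must therefore be proved for essentially arbitrary lists.

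\section{Main result}\label{sec-main}

For $x\ne0$ put $z=2xE/V$ and
\begin{equation}
\Psi(x)=\frac{x}{e^{z}-1},\qquad \Pi(x)=-\Psi'(x)=\frac{(z-1)e^z+1}{(e^z-1)^2}.
\end{equation}
By continuity, $\Psi(0)=V/(2E)$ and $\Pi(0)=1/2$.

\begin{theorem}\label{thm-main}
Assume (A1)--(A4). Let $n\to\infty$, with $\sigma=\sigma_n$ such that $x_n\to x\in\mathbb R$. Then, in probability with respect to the power levels,
\begin{equation}
P_{{\rm e},n}\to\Pi(x),\qquad e_n\to\Psi(x),\qquad \zeta_n\to\Psi(x)+x=\Psi(-x).
\end{equation}
\end{theorem}

\mypar{Detectability condition} The probability of error is nondecreasing in $\sigma$, and $\Pi$ takes values in $(0,1)$, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Hence, for an arbitrary sequence $\sigma_n$,
\begin{equation}
P_{{\rm e},n}\to0\quad\Longleftrightarrow\quad \frac12\log\frac{n\,v\,\EE[a_1^2]}{\sigma_n^2}-nh\to+\infty .
\end{equation}
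Likewise, $P_{{\rm e},n}\to1$ if and only if this difference tends to $-\infty$. Adding an appliance lowers $x_n$ by $h+o(1)$. Thus the passage between any two error probabilities in $(0,1)$ takes a bounded number of appliances, however large $n$ is.

\mypar{The Gaussian noise model} By data processing, $\zeta_n$ is nonincreasing in $\sigma$. Therefore $\zeta_n\to0$ if and only if $x_n\to-\infty$. In the sense of error exponents, the aggregate is asymptotically Gaussian exactly when disaggregation fails with probability tending to one.

\mypar{A single appliance} Revealing one appliance leaves the same problem with $n-1$ appliances and with $x$ replaced by $x+h$. By the chain rule, the conditional entropy rate of a given appliance, given the measurements, tends to $\Psi(x)-\Psi(x+h)$. This limit falls from $h$ to $0$ as $x$ increases. So the same window separates households in which the meter leaks information about an appliance at a vanishing rate from those in which it reveals every appliance.

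\section{Proof of Theorem~\ref{thm-main}}\label{sec-proof}

By Markov's inequality and a diagonal argument over $\delta$, there are sets $\mathcal A_n$ of probability tending to one on which the bounds of Lemmas~\ref{lem-size},~\ref{lem-low}(1),~\ref{lem-low}(3) and~\ref{lem-up} hold conditionally on $a$, with negligible errors. We may also require $\|a\|^2/n\to\EE[a_1^2]$. In this section we condition on an arbitrary sequence $a\in\mathcal A_n$.

By (A1), the joint law of $(S_t,Z_t)_{t\le0}$ and $(S_t,Z_t)_{t\ge j}$ is within $Cne^{-cj}$ in TV of the product law. We call this \emph{mixing}, and use it at lags of order $j_n=\lceil n^{0.1}\rceil$. By Lemma~\ref{lem-size}, w.o.p.\ $W_t/n$ changes by $o(1)$ over $j_n$ steps.

\mypar{A stationary identity} Solve the Poisson equation for the finite chain of $k$-words. This gives a centered function $\psi$ such that
\[
\xi_t=\iota_t-nh+\sum_{i=1}^n\big(\psi(U_{t,i})-\psi(U_{t-1,i})\big)
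\]
is a martingale difference for $\mathcal F_t=\sigma(S_{\le t},Z_{\le t})$. It is a sum of $n$ bounded i.i.d.\ terms of variance $V$. Hence $\EE|\xi_1|^3=O(n^{3/2})$ and $\EE\big|n^{-1}\EE[\xi_1^2|\mathcal F_0]-V\big|=O(n^{-1/2})$.

Put $w_t=(W_t+\sum_i\psi(U_{t,i}))/n$. Then $|w_t-W_t/n|\le n^{-0.4}$ w.o.p., and~\eqref{eq-rec} becomes
\[
n(w_t-w_{t-1})=\xi_t+R_t,\qquad R_t=-x_n+\theta_t+D_t-M_t .
\]
Let $K_n=1+\EE M_1+\EE|D_1|$. Since $|R_1|\le n^{3/4}$ w.o.p., we have $\EE R_1^2\le Cn^{3/4}K_n$ and $\EE|R_1|^3\le Cn^{3/2}K_n$. Let $f$ have bounded derivatives of orders one to three. Expand the identity $\EE f(w_1)=\EE f(w_0)$ to third order, and bound the term $\xi_1R_1$ by Cauchy--Schwarz. We obtain
\begin{equation}\label{eq-bar}
\Big|\EE[f'(w_0)R_1]+\frac V2\,\EE f''(w_0)\Big|\le CK_n\big(\|f''\|_\infty n^{-1/8}+\|f'''\|_\infty n^{-1/2}\big).
\end{equation}

\mypar{A priori bounds} We first show that $K_n$ is bounded. Since $\EE e^{-D_1}\le1$, the negative part of $D_1$ has mean at most one. Taking $f'=1$ in~\eqref{eq-bar} gives $\EE D_1=\EE M_1+O(1)$, so $K_n\le C(1+\EE M_1)$.

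Next take $f'(w)=w$ on $[-1,E+1]$. On $\mathcal L^c$ we have $w_0=o(1)$ w.o.p., and on $\mathcal L$ we use Lemma~\ref{lem-low}(1). This gives $\EE|f'(w_0)D_1|\le C+o(K_n)$. Lemma~\ref{lem-up} gives $\EE[f'(w_0)M_1]\ge(E/3)\EE M_1-o(1)$. So~\eqref{eq-bar} yields $\EE M_1\le C+o(K_n)$, and $K_n=O(1)$.

Now take $f'(w)=\tanh(n^{0.1}w)$. The first term in~\eqref{eq-bar} is bounded and the right side tends to zero. Also $f''\ge0$ everywhere, and $f''\ge cn^{0.1}$ on $|w|\le n^{-0.1}$. Therefore
\begin{equation}\label{eq-rare}
\PP(\mathcal L^c)\le Cn^{-0.1},
\end{equation}
uniformly over $a\in\mathcal A_n$. Thus Lemma~\ref{lem-low}(2) applies. After shrinking $\mathcal A_n$, its conclusion holds conditionally on $a$. Together with Lemma~\ref{lem-low}(1), it gives
\begin{equation}\label{eq-Dsmall}
\EE[|D_1|;\mathcal L]\to0 .
\end{equation}

\mypar{Equivocation and error exponent} Pass to a subsequence along which $\EE M_1\to\bar e$, $\EE D_1\to\bar\zeta$, and the law of $w_0$ tends to a law $\mu$. By Lemma~\ref{lem-size}, $\mu$ is supported on $[0,E]$. Replacing $w_0$ by $w_{-j_n}$ and using mixing shows that $\EE[f'(w_0)\theta_1]\to0$. By~\eqref{eq-Dsmall} and Lemma~\ref{lem-up}, the limit of~\eqref{eq-bar} is
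\begin{equation}\label{eq-limit}
\int\Big(\frac V2f''-xf'\Big)d\mu+\bar\zeta f'(0)-\bar ef'(E)=0 .
\end{equation}
Let $\alpha=2x/V$. The choice $f'=1$ gives $\bar\zeta-\bar e=x$, and $f'(w)=e^{\alpha w}$ gives $\bar\zeta=\bar e\,e^{\alpha E}$. If $x=0$, the choice $f'(w)=w$ gives $\bar e=V/(2E)$. In all cases $\bar e=\Psi(x)$.

Every smooth function on $[0,E]$ has the form $\frac V2f''-xf'$, so~\eqref{eq-limit} also determines $\mu$. Integration by parts identifies it:
\begin{equation}\label{eq-mu}
\mu(dw)\propto e^{-\alpha w}\,dw\quad\text{on }[0,E].
\end{equation}
The limits do not depend on the subsequence. Hence $e_n\to\Psi(x)$, and the law of $W_0/n$ tends to $\mu$.

The rate $\zeta_n$ is the differential entropy rate of the Gaussian process minus that of $Y$. The mutual information rate between $S$ and $Y$ is $nh-e_n$. Using Szeg\H o's formula $\log v=\frac1{2\pi}\int\log f_X$, we get
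\[
\zeta_n=\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\|a\|^2f_X(\lambda)}{\sigma^2}\Big)d\lambda-nh+e_n\to x+\Psi(x).
\]

\mypar{Lower bound on the probability of error} Direct integration of~\eqref{eq-mu} gives
\begin{equation}\label{eq-Pi}
(\mu\otimes\mu)\{w+\tilde w>E\}=\Pi(x).
\end{equation}
Let $\widetilde W_t=-\log\PP(U_t|Y_{>t-k})$. By reversibility, this process has the law of $W$ run backwards. By mixing, $W_{-j_n}$ and $\widetilde W_{j_n}$ are asymptotically independent. Thus the law of $(W_0,\widetilde W_0)/n$ tends to $\mu\otimes\mu$.

Given $U_0$ and $Y_{1-k}^0$, the past $Y_{\le-k}$ and the future $Y_{\ge1}$ are independent. Bayes' formula therefore gives
\[
\PP(U_0|Y)=\frac{e^{-W_0-\widetilde W_0}}{\PP(U_0|Y_{1-k}^0)\,\mathcal Z}.
\]
Here $\mathcal Z$ is the density of the joint law of the past and the future with respect to the product of their laws, all conditioned on $Y_{1-k}^0$. In particular $\PP(\mathcal Z<1/n)\le1/n$. By Lemma~\ref{lem-size}, with probability tending to one,
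\[
\PP(U_0|Y)\le\exp\big(nE-W_0-\widetilde W_0+o(n)\big).
\]
Any estimator of $U_0$ is correct with probability at most $e^{-\delta n}+\PP\big(\PP(U_0|Y)>e^{-\delta n}\big)$. Let $\delta\to0$ and use~\eqref{eq-Pi}. Since $L\ge k$, we get $\liminf P_{{\rm e},n}\ge\Pi(x)$.

\mypar{Upper bound on the probability of error} Fix $\delta,K>0$. Consider the decoder that stops at the first time $t\in[1,Kn]$ at which some value of $S_{1-L}^0$ has probability at least $1-n^{-3}$ given $Y_{\le t}$. It outputs that value. The probability that it stops and errs is at most $n^{-3}$.

Suppose that a spike occurs at a time $t+1\in[1,Kn]$, and that $W_j\le(E-\delta)n$ for $-L\le j\le t$. By the Markov property,
\[
\PP(S_{1-L}^t|Y_{\le t+1})=\PP(U_t|Y_{\le t+1})\exp\Big(-\sum_{j=k+1-L}^tM_j\Big).
\]
By Lemmas~\ref{lem-low}(3) and~\ref{lem-up} and a union bound over time, w.o.p.\ this is at least $1-n^{-3}$. So the decoder stops.

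Let $t_*$ be the first time $t\ge1$ at which there is a spike or $W_t>(E-\delta)n$. Without a spike, $|D_1|\le n^{0.03}$ w.o.p. Hence~\eqref{eq-rare} and~\eqref{eq-Dsmall} give $\EE[|D_1|;\text{no spike at time }1]\to0$. The $\theta_t$ have mean $o(1)$, bounded variance, and covariances $o(1)$ at lags beyond $j_n$. Their partial sums up to time $Kn$ are therefore uniformly $o(n)$ in probability. Using Lemma~\ref{lem-up} for the $M_t$, we obtain
\[
\max_{t<t_*,\ t\le Kn}|w_t-\hat w_t|\to0\ \text{in probability},\qquad \hat w_t=w_0+\frac1n\sum_{j=1}^t(\xi_j-x_n).
\]
Now $w_t\ge-o(1)$, and each step of $w_t$ is $o(1)$. Suppose that $\hat w$ reaches $(-\infty,-\delta]$ before $[E-2\delta,\infty)$ and before time $Kn$. Then, up to an event of probability $o(1)$, we have $t_*\le Kn$, there is a spike at $t_*$, and the decoder stops.

The conditional variances of the $\xi_j/n$, $j\le ns$, sum to $Vs+o(1)$ in probability, and their third absolute moments sum to $o(1)$. By the martingale invariance principle~\cite{HallHeyde}, $\hat w_{\lfloor ns\rfloor}$ converges to a Brownian motion with variance $V$, drift $-x$ and an independent starting point of law $\mu$. Started from $w$, this motion reaches $0$ before $E$ with probability
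\[
\frac{e^{\alpha E}-e^{\alpha w}}{e^{\alpha E}-1}=\mu([0,E-w]),
\]
which is read as $1-w/E$ if $x=0$. Let $K\to\infty$ and $\delta\to0$. By~\eqref{eq-Pi}, $\limsup P_{{\rm e},n}\le\Pi(x)$. This proves Theorem~\ref{thm-main}.

\section{Numerical results}\label{sec-num}

We evaluate the limit formulas for uniform durations with $\Delta=2$, one of the examples in~\cite{Source}. No simulation is involved. The words $00$ and $11$ have probability $1/6$, and $01$ and $10$ have probability $1/3$. One finds
\[
h=\tfrac23\log2,\qquad E=\log\tfrac32,\qquad V=\tfrac2{27}(\log2)^2,\qquad 2E/V\approx22.79 .
\]
\begin{center}
\begin{tabular}{l|ccccc}
$x$ & $-h/2$ & $-h/4$ & $0$ & $h/4$ & $h/2$\\ \hline
$\lim P_{{\rm e},n}$ & 0.978 & 0.858 & 0.500 & 0.142 & 0.022\\
$\lim e_n$ & 0.232 & 0.124 & 0.044 & 0.009 & 0.001\\
$\lim\zeta_n$ & 0.001 & 0.009 & 0.044 & 0.124 & 0.232
\end{tabular}
\end{center}
The first and last columns differ by one appliance. In an arbitrarily large household, one more appliance can thus raise the optimal probability of error from below $3\%$ to above $97\%$.

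\section{Conclusion}\label{sec-concl}

An uncoded sum of random duration signals with fixed generic levels can be disaggregated up to the Gaussian capacity of the meter. The shape of the transition depends on the duration laws only through the ratio $E/V$. The result concerns two-state appliances with a common law and known levels, in the limit where the number of appliances grows in proportion to the number of bits of meter resolution. It gives no rate of convergence, and the decoder takes time exponential in $n$. How many appliances an efficient decoder can resolve remains open.

\section*{Appendix}

\mypar{Proof of Lemma~\ref{lem-spec}} The covariances of $X$ decay exponentially, so $f_X$ is analytic. Condition on all letters except those in $[1,\ell]$ that lie in one residue class modulo $k+1$. The remaining letters are conditionally independent. By (A2), their mean conditional variance is a positive constant. Averaging over the classes gives $\Sigma_\ell\succeq cI$.

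Let $T_\ell=\operatorname{Cov}(X_1^\ell)$. Then $cI\preceq\Sigma_\ell\preceq T_\ell\preceq CI$, so $f_X\ge c$. The difference $T_\ell-\Sigma_\ell$ is the covariance of a function of $X_{1-k}^0$, so its rank is at most $2^k$. Hence $\log\det T_\ell-\log\det\Sigma_\ell=O(1)$. Finally, $\det T_\ell/\det T_{\ell-1}$ is the linear prediction error from $\ell-1$ letters, and it tends to $v$.

\mypar{Proof of Lemma~\ref{lem-sep}} If $P_{u,A}\ne0$, at least $c|A|$ coordinates of $u_A$ equal the word in (A3). Fix $s_A'$, and drop the typicality restriction on $s_A$. At each of these coordinates, at least one of the two successors has a value of $\beta$ that differs by a non-integer from the value for the successor of $u_i'$. These events are independent, and their probabilities are bounded below. Hoeffding's inequality gives part 1.

By~\eqref{eq-typ}, the mass in part 2 is at most
\[
e^{-|A|h+O(\sqrt n)}\sum_{s_A}\sqrt{P_{u,A}(s_A)P_{u',A}(s_A-d)}.
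\]
Without the typicality restriction, the sum is a product over $i\in A$ of Bhattacharyya coefficients. Each compares the Bernoulli law with mean $\beta(u_i)$ to an integer shift of the Bernoulli law with mean $\beta(u_i')$. Every coefficient is at most $1$, and it is at most $1-c$ when $\beta(u_i)-\beta(u_i')\notin\mathbb Z$.

\mypar{Proof of Lemma~\ref{lem-count}} By~\eqref{eq-ball}, a pair of paths with $r$ free steps matches with probability $\lesssim\sigma^r$. By~\eqref{eq-typ}, $1\lesssim\sigma^{-\ell}\prod_tP_{u'_{t-1}}(s_t')$. Multiplying these bounds gives the first claim. The free steps have total weight at most one. In a dependent step, $d_t$ has at most $3^\ell$ values, and each value carries weight $\lesssim1$. This proves part 1. Part 2 follows by applying Lemma~\ref{lem-sep}(1) in every block. For part 3, apply Lemma~\ref{lem-sep}(2) in a separated block and~\eqref{eq-typ} in the others. The backward statements follow from reversibility.

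\mypar{Proof of Lemma~\ref{lem-rec}} Compute $\PP(U_{t-1},S_t|Y_{\le t})$ in two ways:
\[
e^{-W_t-M_t}=e^{-W_{t-1}-\iota_t}\,\phi_\sigma(\sigma Z_t)/p_t(Y_t).
\]
Since $\log q_t(Y_t)-\log\phi_\sigma(\sigma Z_t)=\theta_t-\log(\omega_n/\sigma)$, this is~\eqref{eq-rec}. For fixed $a$, write $H(S_1^T|Y_1^T)=\sum_tH(S_t|S_{t+1}^T,Y_1^T)$. For $t\le T-k$, the summand equals $H(S_t|U_{t+k},Y_1^{t+k})$. It tends to $\EE[M_1|a]$ as $t\to\infty$.

\mypar{Proof of Lemma~\ref{lem-size}} Consider a list of at most $N$ values, determined by the conditioning. The event that a variable lies in the list and has conditional probability below $e^{-y}/N$ has probability at most $e^{-y}$. So it suffices to bound the lengths of suitable lists.

For $U_0$, list the states that admit a typical transition and agree with $Y_{1-k}^0$ to within $n\sigma$. W.o.p.\ the list contains $U_0$, and all its members match $U_0$ at all $k$ times. Choose the $k$ vectors of such a state in order. The $j$-th has $\lesssim e^{nh_j}$ values, where $h_j=H(X_j|X_1^{j-1})\ge h$. A free choice costs a factor $\lesssim\sigma$ in the probability of matching, and there are $O(1)$ dependent choices. The expected number of matching states is thus $\lesssim\prod_je^{n(h_j-h)}=e^{nE}$. Markov's inequality gives the first two bounds.

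One step of Lemma~\ref{lem-count}, backwards or forwards, shows in the same way that w.o.p.\ $M_1=O(n^{0.7})$ and $1\lesssim\PP(S_1|U_0,Y_1)$. The density of $Y_1$ given $U_0$ satisfies
\[
p(Y_1|U_0)=e^{-\iota_1}\phi_\sigma(\sigma Z_1)/\PP(S_1|U_0,Y_1),
\]
so it is $\lesssim1$ w.o.p. Since $\EE[p_1(Y_1)/p(Y_1|U_0)]\le1$, also $p_1(Y_1)\lesssim1$ w.o.p. Moreover,
\begin{equation}\label{eq-D}
D_1=\log\big(\sqrt n\,p_1(Y_1)\big)+\eta_1^2/2+O(1),\qquad \PP(D_1<-y|a)\le e^{-y}.
\end{equation}
This bounds $D_1$, and~\eqref{eq-rec} then bounds $W_1-W_0$. The moment bounds follow from $p_1\le1/\sigma$ and from the list of all states, which has length at most $2^{kn}$.

\mypar{Uniform decorrelation of subset sums} The proof of Lemma~\ref{lem-low} needs four auxiliary results. We use two further noise levels, $\sigma'=\sigma\exp(n^{0.9})$ and $\tau=\exp(-n^{0.1})$, and the kernels $g_\pm=\phi_\sigma\pm\phi_{\sigma'}$. Note that
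\begin{equation}\label{eq-split}
\phi_\sigma*\phi_\sigma=g_-*g_++\phi_{\sigma'}*\phi_{\sigma'}.
\end{equation}
Let $B$ be the set of all appliances or the complement of one block. Let $\nu_{u,B}$ be the image of $P_{u,B}$ under $s_B\mapsto\ip{a_B}{s_B}$. We omit $B$ when it is the whole set. Expanding the square and using~\eqref{eq-ball} gives
\[
\EE\|\nu_{u,B}*\phi_\varsigma\|_2^2\le C\big(1+\varsigma^{-1}\max P_{u,B}\big).
\]
Call $u$ \emph{good} for $a$ if two conditions hold. First, for all these $B$ and for $\varsigma\in\{\sigma,\sigma'\}$, the squared norm is at most $\exp(n^{0.01})$ times this bound. Second, in every block $A$ the numbers $\ip{a_A}{d}$, $d\in\{0,\pm1\}^A$, are at least $\sqrt\sigma$ apart. By Markov's inequality and~\eqref{eq-ball}, $U_0$ is good w.o.p. A good state satisfies
\begin{equation}\label{eq-good}
\|\nu_u*\phi_\sigma\|_2\lesssim1,\qquad \|\nu_{u,A^c}*\phi_\sigma\|_2\le e^{Cm},\qquad \|\nu_{u,B}*\phi_{\sigma'}\|_2^2\le C\exp(n^{0.01}).
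\end{equation}

\begin{lemma}\label{lem-pair}
Fix a state $u$ and a block $A$. Let $\chi_1(s,u_A',s_A',a)$ and $\chi_2(u',s_{A^c}',a)$ be complex functions bounded by one, and let $\chi_1$ be $n^2$-Lipschitz in each $a_i$. For either sign, put
\[
G(u,u')=\sum_{s,s'}P_u(s)P_{u'}(s')\,\chi_1\chi_2\,(g_-*g_\pm)(\ip{a}{s-s'}).
\]
Then $\EE\max_{u'}|G(u,u')|\le e^{-cm}$, where the maximum is over all good $u'$ that are separated from $u$ in $A$, and is zero if there are none.
\end{lemma}

\begin{proof}
There are too many states $u'$ for a union bound. We reduce the claim to a quantity that depends only on $u_A'$, which has $e^{O(m)}$ values. We may assume that $P_u\ne0$.

\emph{Step 1: reduction to one block.} Let $g$ be $g_-$ restricted to $[-n\sigma',n\sigma']$. Replacing the first factor $g_-$ by $g$ changes $G$ by at most $e^{-n^2/3}$. Define
\[
F(y)=\sum_{s,s_A'}P_u(s)P_{u',A}(s_A')\,\chi_1\,g\big(\ip{a}{s}-\ip{a_A}{s_A'}-y\big).
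\]
It vanishes for $|y|>Cn$. After the replacement, $|G|\le\int|F|\,(\nu_{u',A^c}*g_+)\,dy$. The second factor has integral at most $2$ and, by~\eqref{eq-good}, $L^2$ norm at most $e^{Cm}$. So for every $\varepsilon>0$,
\[
\max_{u'}|G|\le2\varepsilon+e^{Cm}\Big(\sum_{u_A'}\int|F(y)|^21\{|F(y)|>\varepsilon\}\,dy\Big)^{1/2},
\]
where the sum runs over the $u_A'$ separated from $u_A$.

Fix such a $u_A'$ and fix $y$. Condition on levels $a_A$ whose sums are $\sqrt\sigma$ apart. It suffices to show, for one $\varepsilon=e^{-cm}$ and every fixed $K$, that for large $n$
\begin{equation}\label{eq-goal}
\EE[|F|^2;\,|F|>\varepsilon]\le e^{-Km}.
\end{equation}
Write $F=\sum_rF_r$, where $r=s_{A^c}$ runs over the support of $P=P_{u,A^c}$. Replacing $\chi_1$ by $1$ and $g$ by $|g|$ gives
\[
|F_r|\le P(r)\,\bar g(\ip{a_{A^c}}{r}),
\]
for a fixed function $\bar g\ge0$ with $\int\bar g\le2$. Its support has measure at most $3^{2m}\cdot2n\sigma'=\sigma e^{o(n)}$. At each point, at most one value of $s_A-s_A'$ contributes to $\bar g$. So Lemma~\ref{lem-sep}(2) and~\eqref{eq-typ} give
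\begin{equation}\label{eq-b}
P(r)\|\bar g\|_\infty\le b:=e^{-cm}.
\end{equation}
We take $\varepsilon=b^{1/4}$. Call $r$ a \emph{hit} if $\ip{a_{A^c}}{r}$ lies in the support of $\bar g$.

\emph{Step 2: removing linear dependencies.} Fix an integer $J$. A set of $j\le4J$ vectors $r$ is \emph{generic} if all $2^j$ binary patterns occur among its coordinates. Subsets of generic sets are generic. Each member of a generic set has a \emph{private} coordinate, at which it alone equals one.

A nonzero binary vector in the span of a generic set belongs to the set; compare Odlyzko~\cite{Odlyzko}. Indeed, private coordinates force each coefficient to be $0$ or $1$. Patterns with two ones then allow at most one nonzero coefficient.

Each $r$ is nonzero, by typicality, and has $P(r)\ge\sigma e^{-o(n)}$. At least $cn$ coordinates $i\notin A$ have $0<\beta(u_i)<1$. So $j$ independent transitions from $u$ miss some pattern with probability at most $e^{-c_Jn}$. There are thus at most $\sigma^{-j}e^{-c_Jn+o(n)}$ nongeneric sets of size $j$. By~\eqref{eq-ball}, and after decreasing $c_J$,
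\begin{equation}\label{eq-nongen}
\EE\,\#\{\text{linearly independent nongeneric sets of at most $4J$ hits}\}\le e^{-c_Jn}.
\end{equation}

Let $\mathcal B$ be the event that some set of at most $2J$ hits is nongeneric. On $\mathcal B$, start from any generic set of at most $2J$ hits, and add the members of the nongeneric set one at a time. The first nongeneric set so obtained is linearly independent, by the remark on spans. Therefore~\eqref{eq-nongen} gives
\begin{equation}\label{eq-plant}
\EE\big[\#\{\text{generic sets of at most $2J$ hits}\};\,\mathcal B\big]\le C_Je^{-c_Jn}.
\end{equation}
Sets of one or two hits are always linearly independent, and $|F_r|\le1$. Hence~\eqref{eq-nongen} and~\eqref{eq-plant} also give $\EE[|F|^2;\mathcal B]\le C_Je^{-c_Jn}$.

\emph{Step 3: moments.} Expand $|F|^{2J}$ as a sum over sequences $(r_1,\dots,r_{2J})$. Let $\Gamma$ be the sum of the terms whose set of distinct values is generic. Outside $\mathcal B$ we have $|F|^{2J}=\Gamma$. By~\eqref{eq-plant},
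\[
\EE[|F|^{2J};\mathcal B^c]\le|\EE\Gamma|+C_Je^{-c_Jn}.
\]
By~\eqref{eq-ball} and~\eqref{eq-b}, a term with $j$ distinct values has expected modulus at most $C_Jb^{2J-j}\prod P(r)$, where the product is over the distinct values. So the terms with $j\le J$ contribute at most $C_Jb^J$.

If $j>J$, some value $r$ occurs only once. Integrate first over the level $a_i$ at its private coordinate. Only one factor $g$ depends on $a_i$. It multiplies $\rho$ and a product of functions $\chi_1$, which together are $C_Jn^2$-Lipschitz. Since $|\int g|\le e^{-n^2/3}$ and $\int|y\,g(y)|\,dy\le2\sigma'$, the preceding bound improves by a factor $C_Jn^2\sigma'$. Hence
\[
\EE[|F|^{2J};\mathcal B^c]\le C_J\big(b^J+e^{-c_Jn}\big).
\]
The left side of~\eqref{eq-goal} is at most $\varepsilon^{2-2J}\EE[|F|^{2J};\mathcal B^c]+\EE[|F|^2;\mathcal B]$. Since $m=o(n)$, this is at most $C_Jb^{J/2}$. Taking $J$ large proves~\eqref{eq-goal}.
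\end{proof}

\mypar{Distinct candidates are separated}
\begin{lemma}\label{lem-spread}
There is a measure $\pi^\circ\le\pi_0$, determined by $(a,Y_{\le0})$ and supported on good states, such that $\EE[1-\sum_u\pi^\circ(u)]$ is negligible and
\[
\EE\sum_{u\ne u'\ \mathrm{not\ separated}}\pi^\circ(u)\pi^\circ(u')\le e^{-cm}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: separation occurs.} We claim that for a large fixed $\ell$, w.o.p.\ every rival on $(-\ell-k,0]$ with $U_0'\ne U_0$ is separated from the true path at some time in $[-\ell,0]$.

Consider the rivals that are never separated. There are at most $2^{kn}$ initial states. By Lemma~\ref{lem-count}, the expected number of such rivals with at least $r$ free steps is $\lesssim2^{kn}e^{-crn}$. So w.o.p.\ each has at most $r_0$ free steps, where $r_0$ does not depend on $\ell$. Its differences $d_t$, $-\ell<t\le0$, then take at most $3^{r_0}$ values.

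For a small $\epsilon>0$, a union bound shows that w.o.p.\ no nonzero $d\in\{0,\pm1\}^n$ with fewer than $\epsilon n$ nonzero entries satisfies $|\ip{a}{d}|\le2n\sigma$. Suppose that $d_t$ takes the same nonzero value on a set of $j_0$ times. Then at least $\epsilon n$ of the true signals are constant on that set. By (A1), for large $j_0$ the probability that $X$ is constant on any given $j_0$ times is below $\epsilon/2$. So w.o.p.\ this does not happen.

Thus $d_t\ne0$ at fewer than $3^{r_0}j_0$ times. For large $\ell$ there are $k$ consecutive zeros, so $U_t'=U_t$ at some time $t$. If $U_0'\ne U_0$, a later step starts from a common state, has a nonzero difference, and ends in non-separated states. Lemma~\ref{lem-count}(2), applied to a window of one step, shows that w.o.p.\ no such step exists. This proves the claim.

\emph{Step 2: separation persists.} Let $\mathcal R$ be the event that the claim holds and that, throughout the window, the true transitions are typical, the true states are good, $|Z_t|\le n$ and $p_t(Y_t)\ge\exp(-n^{0.7})$. It holds w.o.p.; for the last condition, use that $|Y_t|\le Cn$ w.o.p. Set
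\[
\pi^\circ(u)=\PP(U_0=u,\ \mathcal R\,|\,Y_{\le0}).
\]
Let $S'$ be a replica given $Y_{\le0}$. The expectation in the lemma is the probability that $S$ and $S'$ both satisfy $\mathcal R$ and end in distinct non-separated states. By Step 1, they are then separated in some block $A$ at some time $j-1$, and not separated in $A$ at time $j\le0$. Fix $j$ and $A$.

Given $(a,Y_{<j})$, the joint density of $Y_j^0$ and of the two paths from time $j-1$ on is
\[
\pi_{j-1}(u_{j-1})\pi_{j-1}(u'_{j-1})\prod_{t=j}^0\frac{P_{u_{t-1}}(s_t)P_{u'_{t-1}}(s_t')\,\phi_\sigma(y_t-\ip{a}{s_t})\,\phi_\sigma(y_t-\ip{a}{s_t'})}{p_t(y_t)}
\]
on the event in question. Bound the denominators using $\mathcal R$, and integrate out the steps $0,-1,\dots,j+1$. By~\eqref{eq-good} and Cauchy--Schwarz, each step gives a factor $\lesssim1$. With $u=u_{j-1}$ and $u'=u'_{j-1}$, step $j$ gives
\[
\sum_{s,s'}P_u(s)P_{u'}(s')\,\chi_1\,(\phi_\sigma*\phi_\sigma)(\ip{a}{s-s'}),
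\]
where $\chi_1$ is the indicator that separation in $A$ is lost.

Split the kernel as in~\eqref{eq-split}. The first part is a term $G(u,u')$ of Lemma~\ref{lem-pair}. Since $U_{j-1}$ is independent of $a$,
\begin{equation}\label{eq-avg}
\EE\sum_u\pi_{j-1}(u)\max_{u'}|G(u,u')|=\EE\max_{u'}|G(U_{j-1},u')|\le e^{-cm}.
\end{equation}
In the second part, sum first over the coordinates outside $A$. By Cauchy--Schwarz and~\eqref{eq-good}, this gives at most $C\exp(n^{0.01})$. The remaining sum is at most $e^{-cm}$ by Lemma~\ref{lem-sep}(1). The total is $\lesssim e^{-cm}$. Since $n^{0.7}=o(m)$, summing over $j$ and $A$ completes the proof.
\end{proof}

\mypar{Raising the noise level} Write $Y_t^\varsigma=\ip{a}{S_t}+\varsigma Z_t$ for a measurement with noise level $\varsigma$, and $\bar Y_t$ when $\varsigma=1$.

\begin{lemma}\label{lem-noise}
Fix $\ell\ge1$. Restricted to $\mathcal L$, the laws of $(a,Y_{\le0},Y_1,\bar Y_2,\dots,\bar Y_\ell)$ and $(a,Y_{\le0},Y_1^\tau,\bar Y_2,\dots,\bar Y_\ell)$ are at negligible TV distance.
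\end{lemma}

\begin{proof}
Given $(a,Y_{\le0})$, both densities on $\mathbb R^\ell$ are mixtures over $(U_0,S_1)=(u,s)$. At negligible cost, replace the mixing weights by $\pi^*(u)P_u(s)$, where $\pi^*=\pi^\circ1\{\pi_0<e^{-m}\}$. The mass outside $[-Cn,Cn]^\ell$ is negligible. So it suffices to bound $L^2$ distances, which we do by Plancherel's theorem in the last $\ell-1$ variables.

For a frequency $\lambda=(\lambda_2,\dots,\lambda_\ell)$, let
\[
\chi_\lambda(u,s,a)=\EE\Big[\exp\Big(\mathrm i\sum_{t=2}^\ell\lambda_t\ip{a}{S_t}\Big)\Big|\,a,\ U_0=u,\ S_1=s\Big].
\]
This is a product over the appliances of factors bounded by one. For $\|\lambda\|\le n$ it is $n^2$-Lipschitz in each $a_i$. The unit noises supply the weight $e^{-\|\lambda\|^2}$, so larger frequencies contribute at most $e^{-n^2/2}$.

First change the noise at time $1$ from $\sigma$ to $\sigma'$. At frequency $\lambda$, the squared distance is $\sum_{u,u'}\pi^*(u)\pi^*(u')G(u,u')$, where $G$ has kernel $g_-*g_-$ and weight $\chi_\lambda(u,s,a)\overline{\chi_\lambda(u',s',a)}$. For each block, this weight factors as Lemma~\ref{lem-pair} requires. As in~\eqref{eq-avg}, the separated pairs contribute at most $e^{-cm}$ in expectation. The other pairs have $|G|\lesssim1$ by~\eqref{eq-good}. Their expected mass, including the diagonal, is at most $e^{-cm}+e^{-m}$ by Lemma~\ref{lem-spread}.

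Next change $\sigma'$ to $\tau$. By the triangle inequality and the independence of $U_0$ and $a$, we may treat each $u$ separately. Expand the squared distance as a sum over $s,s'$, with kernel $(\phi_{\sigma'}-\phi_\tau)*(\phi_{\sigma'}-\phi_\tau)$. The terms with $s=s'$ contribute $\lesssim\sigma/\sigma'$. If $s\ne s'$, integrate over a level $a_i$ with $s_i\ne s_i'$. The kernel has integral zero and first absolute moment $O(\tau)$, so these terms contribute $O(n^2\tau)$ in expectation. Both bounds are negligible.
\end{proof}

\begin{lemma}\label{lem-clt}
Fix $\ell$ and noise levels $\varsigma_1,\dots,\varsigma_\ell\in\{\tau,1\}$. Consider the conditional law of $(Y_t^{\varsigma_t})_{t=1}^\ell$ given $(a,U_0)$. Its expected TV distance from the Gaussian law with the same mean and with covariance $n\EE[a_1^2]\Sigma_\ell$ tends to zero. For $\ell=1$, w.o.p.\ its density is at most $C/\sqrt n$.
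\end{lemma}

\begin{proof}
Let $\varphi_u$ be the characteristic function of $X_1^\ell$ given $X_{1-k}^0=u$. By (A2), for each $t$ some word $u$ has two possible continuations that differ only at time $t$. For this word, $|\varphi_u(\lambda)|\le1-c(1-\cos\lambda_t)$.

The characteristic function of the law in question has modulus at most
\[
e^{-\tau^2\|\lambda\|^2/2}\prod_i|\varphi_{U_{0,i}}(a_i\lambda)|,
\]
and the pairs $(a_i,U_{0,i})$ are i.i.d. For a small $c_0>0$, w.o.p.\ the product is at most $e^{-cn\|\lambda\|^2}$ for all $\|\lambda\|_\infty\le c_0$. For $\|\lambda\|_\infty>c_0$ its expectation is at most $e^{-cn}$, because $a_1$ has a density. So the integral over that region has expectation $O(\tau^{-\ell}e^{-cn})$. Fourier inversion gives the density bound. Together with Lindeberg's theorem, it also gives uniform convergence, in probability, of the centered and rescaled densities. Scheff\'e's lemma then gives convergence in TV.
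\end{proof}

\mypar{Proof of Lemma~\ref{lem-low}} \emph{Part 1.} The set where $\sqrt n\,p_1>e^y$ is determined by $(a,Y_{\le0})$ and has Lebesgue measure at most $\sqrt n\,e^{-y}$. By Lemmas~\ref{lem-noise} and~\ref{lem-clt} with $\ell=1$,
\[
\PP\big(\mathcal L,\ \sqrt n\,p_1(Y_1)>e^y\,\big|\,a\big)\le Ce^{-y}+\varepsilon_n(a).
\]
Now use~\eqref{eq-D} and the sub-Gaussian tail of $\eta_1$.

\emph{Part 2.} Fix $\ell$. Replace $Y_t$ by $\bar Y_t$ for $t=\ell,\ell-1,\dots,1$ in turn. Lemma~\ref{lem-noise} takes the noise at time $t$ from $\sigma$ to $\tau$, and Lemma~\ref{lem-clt} takes it from $\tau$ to $1$. Each replacement changes the law of $(a,Y_{\le\ell})$ by at most $\PP(\mathcal L^c)+o(1)$ in TV. By Lemma~\ref{lem-clt} again, the true law is within $o(1)$ of the following model: given $(a,U_0,Y_{\le0})$, the vector $Y_1^\ell$ is Gaussian with the true conditional mean and with covariance $n\EE[a_1^2]\Sigma_\ell$.

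In this model $\EE\eta_\ell^2\to1$, because the conditional means are unchanged and so, asymptotically, is the average conditional covariance. Let $v_\ell=\det\Sigma_\ell/\det\Sigma_{\ell-1}$. Given $(a,U_0,Y_{<\ell})$, the variable $\eta_\ell$ is Gaussian with variance $v_\ell/v$. Its conditional mean therefore has second moment $1-v_\ell/v+o(1)$. In particular $v_\ell\le v$, and Lemma~\ref{lem-spec} then gives $\limsup_\ell v_\ell=v$.

Drawing the last measurement from $q_\ell$ thus changes the model by at most $C\sqrt{1-v_\ell/v}+o(1)$ in TV. By the triangle inequality, the same bound holds for the true law. By stationarity, and since $\ell$ is arbitrary, $\EE\|p_1-q_1\|_1\to0$. Hence $D_1\to0$ in probability.

\emph{Part 3.} Let $S'$ be a replica given $Y_{\le1}$. At negligible cost, replace $\pi_0$ by $\pi^\circ$ and keep only typical transitions, for both $S$ and $S'$. Write their joint density as in the proof of Lemma~\ref{lem-spread}. Up to a negligible term,
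\[
\PP(U_0'\ne U_0,\ \text{spike at time }1)\le\exp(-n^{0.02})\,\EE\sum_{u\ne u'}\pi^\circ(u)\pi^\circ(u')\int(\nu_u*\phi_\sigma)(\nu_{u'}*\phi_\sigma).
\]
The non-separated pairs contribute $o(1)$ to the expectation, by Lemma~\ref{lem-spread} and~\eqref{eq-good}. The separated pairs contribute at most $C\exp(n^{0.01})$, by~\eqref{eq-split},~\eqref{eq-good} and Lemma~\ref{lem-pair}. So $\EE[1-\PP(U_0|Y_{\le1});\text{ spike at time }1]$ is negligible. Markov's inequality completes the proof.

\mypar{An entropy inequality} It remains to prove Lemma~\ref{lem-up}. Let $T=\ell+k$. Let $Q$ be the law of a pair $(X,X')$ of single-appliance paths on $(-k,T]$ that agree after time $\ell$ and are conditionally independent given that common part. The \emph{ends} of the pair are its two initial words, $X_{1-k}^0$ and ${X'}_{1-k}^0$. Write $H_k=H(X_1^k)=E+kh$.

\begin{lemma}\label{lem-ent}
For every $\epsilon>0$ and all large $\ell$, every real $r\times\ell$ matrix $\Phi$ of rank $r$ satisfies
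\[
H_Q\big(\Phi\,(X_t-X_t')_{t=1}^\ell\,\big|\,\mathrm{ends}\big)\ge rh-\epsilon .
\]
\end{lemma}

\begin{proof}
Given any ordering of the nonzero columns, row operations make the last nonzero entries of the rows lie in distinct columns. Call these columns pivots. By the chain rule, the entropy of the vector $\Phi(X-X')$ is at least the sum, over the pivots $t$, of the entropy of $X_t-X_t'$ given all letters that precede $t$ in the ordering. This also holds with the ends added to the conditioning. Conditioning on the ends lowers any entropy by at most $2H_k$.

\emph{Case 1: large rank.} Order the times backwards. Given the later letters, $X_t$ and $X_t'$ are independent, and $X_t'$ is nondegenerate with a fixed positive probability. Subtracting an independent nondegenerate Bernoulli variable strictly increases the entropy of $X_t$. So each pivot contributes at least $h+c$. This proves the claim for $r\ge r_1:=\lceil2H_k/c\rceil$.

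\emph{Case 2: $r<r_1$ and some row has at least $r_2$ nonzero entries.} Choose at least $r_2/(k+1)$ of these columns, spaced more than $k$ apart. Condition on $X'$ and on all other letters of $X$. The chosen letters are then independent. By (A1), (A2) and Chebyshev's inequality, the number $N$ of nondegenerate ones tends to infinity in probability as $r_2\to\infty$, uniformly in the choice of columns.

The Kolmogorov--Rogozin inequality~\cite{Rogozin} states that a sum of independent variables with largest atoms $\alpha_j$ has no atom above $C(\sum_j(1-\alpha_j))^{-1/2}$. Here this bound is $C/\sqrt N$. So for a large constant $r_2$, this row alone has entropy at least $r_1h+2H_k$, which suffices.

\emph{Case 3: $r<r_1$ and there are fewer than $r_1r_2$ nonzero columns.} Then some interval of zero columns has length at least $\ell/(r_1r_2)-1$. Consider the part of $X$ to its left, the part of $X'$ to its left, and the part of the pair to its right. By (A1), their joint law has density $1+o(1)$ with respect to the product of the three marginals, uniformly as $\ell\to\infty$.

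Order the left times forwards, followed by the right times backwards. At a left pivot, condition also on the whole left part of $X'$. The contribution, given the ends, is at least $H(X_t|X_{<t})-o(1)=h-o(1)$. At a right pivot, condition on both left parts, on $X'_{\ge t}$ and on $X_{>t}$. The contribution is at least $H(X_t|X_{>t})-o(1)=h-o(1)$. There are fewer than $r_1$ pivots, so the claim follows.
\end{proof}

\mypar{Proof of Lemma~\ref{lem-up}} Take $\epsilon=\delta/8$. Choose $\ell$ so large that Lemma~\ref{lem-ent} holds and the two ends have mutual information at most $\epsilon$ under $Q$. We prove the lemma at time $T$.

Let $S'$ be a replica given $(U_T,Y_{\le T})$. Given $(a,S,Y)$, the probability that $S_\ell'\ne S_\ell$ is $1-e^{-M_T}$. We have $M_T\le(1+M_T)(1-e^{-M_T})$. By Lemma~\ref{lem-size}, it therefore suffices to show that the event
\[
\{S_\ell'\ne S_\ell,\ W_T\le(E-\delta)n\}
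\]
has negligible probability. The replica has $U_T'=U_T$, and Lemma~\ref{lem-size} also bounds the increments of $\log\pi_t(U_t')$. So on this event, w.o.p.,
\[
U_0'\in\mathcal U:=\{u:\pi_0(u)\ge e^{-(E-\delta/2)n}\}.
\]
The set $\mathcal U$ is determined by $(a,Y_{\le0})$, and $|\mathcal U|\le e^{(E-\delta/2)n}$.

\emph{Step 1: the pair has type close to $Q$.} Let $\mathcal Q$ be the set of pairs $\gamma=(s,s')$ of paths on $(-k,T]$ whose empirical law over the appliances is supported on the support of $Q$ and is within $n^{-0.05}$ of $Q$. We claim that w.o.p.\ every rival with $U_T'=U_T$ and $S_\ell'\ne S_\ell$ has $(S,S')\in\mathcal Q$.

Apply Lemma~\ref{lem-count} backwards from $U_T$. The first step is free. If there is a dependent step, the first one follows a free step. That free step either ends in non-separated states or ends in separated ones, so part 2 or part 3 of the lemma applies. These rivals thus have expected number $\lesssim e^{-cm}$. The rivals outside $\mathcal Q$ with only free steps have expected number $\lesssim Q^{\otimes n}(\mathcal Q^c)\le\exp(-cn^{0.9})$. This proves the claim.

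By (A2), for each $t\le\ell$ there is positive $Q$-probability that $X$ and $X'$ differ only at time $t$. So for $\gamma\in\mathcal Q$ and large $n$, the $T$ differences $d_{1-k},\dots,d_\ell$ are linearly independent.

\emph{Step 2: few matching pairs share their ends.} Let $N(u,u')$ be the number of pairs in $\mathcal Q$ that match at all times and have ends $(u,u')$. Put $H_*=H_Q(X,X'|\mathrm{ends})$. Since $H_Q(X,X')=H_k+2Th$,
\begin{equation}\label{eq-Hstar}
H_*\le2Th-H_k+\epsilon .
\end{equation}
Fix $\gamma\in\mathcal Q$. Let $\tilde\gamma\in\mathcal Q$ have the same ends, and let $\tilde d_t$ be its differences. Let the rows of an $r\times\ell$ matrix $\Phi$ be a basis of the linear relations among $\tilde d_1,\dots,\tilde d_\ell$ modulo the span of $d_{1-k},\dots,d_\ell$. Then $\Phi\tilde d=\Phi'd$ for some matrix $\Phi'$. These relations depend only on which patterns in $\{0,\pm1\}^{\ell+T}$ occur among the appliances. So $(\Phi,\Phi')$ can be chosen from a finite list that does not depend on $n$.

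Given $(\Phi,\Phi')$, the ends of $\tilde\gamma$ and the value of $\Phi\tilde d$ are prescribed for every appliance. By the method of types and Lemma~\ref{lem-ent}, there are at most $\exp(n(H_*-rh+\epsilon)+o(n))$ such $\tilde\gamma$. By~\eqref{eq-ball}, $\gamma$ and $\tilde\gamma$ both match with probability $\lesssim\sigma^{T+\ell-r}$. The terms in $r$ cancel, and we get
\[
\EE\big[N(\text{ends of }\gamma);\ \gamma\text{ matches}\big]\le\sigma^T\exp\big(n(H_*-\ell h+\epsilon)+o(n)\big).
\]
Call a pair of ends \emph{crowded} if $N>\exp(n(H_*-\ell h+2\epsilon))$. Then $\gamma$ matches and has crowded ends with probability at most $\sigma^Te^{-\epsilon n+o(n)}$. The true path is independent of $a$. It is the first member of at most $e^{nTh+o(n)}$ pairs in $\mathcal Q$, because $H_Q(X'|X)=Th$. Hence w.o.p.\ none of these pairs both matches and has crowded ends.

\emph{Step 3: the small set $\mathcal U$ is missed.} Condition on $(a,Y_{\le0},U_0)$, which determines $\mathcal U$ and $N$. The continuation $S_1^T$ still follows the Markov law. For any pair in $\mathcal Q$ whose first end is $U_0$, the true path equals its first member with probability $e^{-nTh+o(n)}$. So the probability that the true path is the first member of a matching pair in $\mathcal Q$ with uncrowded ends and with $u'\in\mathcal U$ is at most
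\[
|\mathcal U|\exp\big(n(H_*-\ell h-Th+2\epsilon)+o(n)\big)\le\exp\big(-n(\delta/2-3\epsilon)+o(n)\big).
\]
Here we used~\eqref{eq-Hstar} and $H_k-kh=E$. Since $\delta/2-3\epsilon=\delta/8$, this bound is negligible, and Lemma~\ref{lem-up} is proved.

\end{document}
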